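# The exact signal threshold for order determination in distributed heterogeneous reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak the signal may be if the rank of a loading matrix is to be recovered from heterogeneous data stored on many machines. With $p$ covariates, $q$ responses and $N$ observations, Chen, Xu and Zhu (2022) proved rank consistency when the weakest signal is a large multiple of $\{(p+q)/N\}^{1/2}$. For ranks of order $o(p\wedge q)$, we replace this by the threshold $(\kappa/N)^{1/2}$, where $\kappa\asymp(pq)^{1/2}$ is an explicit fourth-moment functional. A data-driven algorithm succeeds at any fixed factor above the threshold, in at most two rounds of communication. It allows dependent coordinates, unequal covariances, any aspect ratio and any local sample size. Below the threshold no estimate is uniformly consistent, even with pooled Gaussian data and known marginal covariances. We also obtain the oracle estimation rate without a signal condition, and a faster rate for the column space.

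*AMS 2020 subject classifications:* 62H12, 62C20, 60B20, 68W15

*Keywords:* Distributed estimation; Order determination; Phase transition; Reduced rank regression

## 1. Introduction

Large datasets are often held at sites that serve different populations and cannot pool their records. Distributed methods aim to reproduce the accuracy of a pooled analysis from short messages [16]. This is the right goal only if the pooled method being imitated is itself optimal. For the rank of a reduced rank regression, the usual pooled benchmark can be improved substantially.

Bunea et al. [7], Chen et al. [10] and Bing and Wegkamp [5] recover the rank from pooled data when the weakest signal exceeds a multiple of $\{(p+q)/N\}^{1/2}$. Chen, Xu and Zhu [11] reached this level with a distributed algorithm, and proved the oracle estimation rate under the same signal condition. Their model is notably general. No linear model has to hold, and only the average of the local loading matrices has low rank. Hu et al. [14] recently treated contaminated data, selecting the rank by the criterion of [7].

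We sharpen the theorems of [11] in three ways.

1. For ranks of order $o(p\wedge q)$, the rank is recovered as soon as the squared signal exceeds $\kappa/N$ by a fixed factor (Theorem 1). The requirement drops from order $(p+q)/N$ to order $(pq)^{1/2}/N$, with an explicit constant. No common covariance, large local sample or initial estimate is needed.
2. The constant cannot be lowered for any Gaussian configuration with a common covariate covariance and site-specific response covariances, all well conditioned (Theorem 2).
3. A simpler algorithm attains the improved order for every rank, in finite samples. It gives the oracle rate without a signal condition, and improves the trace correlation error from $(p+q)/N$ to $p/N$ when the signal is bounded away from zero (Theorem 3).

Exact thresholds go back to Baik et al. [1]. They are known for Gaussian regression and canonical correlation models with proportional dimensions [12,15], and for independent, identically distributed noise entries with extreme aspect ratios [13]. Recent work on unknown heteroscedastic noise concerns entrywise variance profiles [4,17]. In our setting the noise matrix has dependent entries, and its covariance is unknown and need not be separable.

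The inequalities of [2,3,6] do allow dependence, but they do not apply directly. They need the covariance of the entries to have small norm relative to the matrix variance, which can fail here already for scale mixtures. Moreover, when $p\gg q$ the noise edge must be located with relative error $o\{(q/p)^{1/2}\}$, however slowly $q$ grows.

Several of our ingredients are borrowed. Our statistic is a matrix-weighted form of the Bethe Hessian, which Saade et al. [20] proposed for rank estimation in matrix completion. Its population form appears in Lehner's formula [18]; see also [3]. Following a resolvent along a flow that makes it a martingale is the idea of random characteristics [24]. Our main technical step is an exact discrete version, coupled with its derivative, that excludes noise outliers using only low moments. The lower bound uses the standard second moment method. Theorem 3 uses the familiar device of multiplying independent half-sample estimates, and its subspace rate has the form found by Cai and Zhang [9] for homogeneous models.

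Section 2 contains the algorithms and their theory. Section 3 applies them to sufficient dimension reduction, and Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_k(\cdot)$ for the $k$th largest singular value. The projection onto the column space of $M$ is $\mathrm P(M)$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may change from line to line. They depend only on the constants in our conditions and on the fixed parameters $\epsilon$ and $C_0$ below.

## 2. Distributed estimation

Machine $j\in\{1,\dots,m\}$ holds $n$ identically distributed pairs $(x_{i,j},y_{i,j})\in\mathbb R^p\times\mathbb R^q$. All $N=mn$ pairs are independent, and the first machine is the center. Let $\bar E$ denote expectation under the equal mixture of the $m$ distributions. Define
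$$\Sigma=\bar E(xx^\top),\qquad Z_0=\bar E(xy^\top),\qquad B_0=\Sigma^{-1}Z_0,\qquad d_0=\operatorname{rank}(B_0).$$
Thus $B_0$ minimizes the expected pooled squared loss, as in [11]. We measure the signal by
$$\sigma_0=\sigma_{d_0}(Z_0),$$
with $\sigma_0=\infty$ if $d_0=0$. For well-conditioned $\Sigma$, it is within constant factors of $\sigma_{d_0}(B_0)$. When the location of an observation is irrelevant, we index the data by $i\in\{1,\dots,N\}$.

### 2.1. A brief review of the existing guarantees

Let $Z_N=N^{-1}\sum_ix_iy_i^\top$ and $\widehat\Sigma=N^{-1}\sum_ix_ix_i^\top$. Let $\widehat\Sigma_1$ be the analogue of $\widehat\Sigma$ on the first machine.

The algorithm of [11] repeatedly thresholds the singular values of a surrogate least squares fit. Its theory assumes sub-Gaussian data, a common covariate covariance, $n=N^\alpha$ with $0<\alpha<1$, and an initial estimate with error $a_{N,0}=\{d_0(p+q)/n\}^{1/2}=o(1)$. Put
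$$a_{N,t}=\{d_0(p+q)/N\}^{1/2}+a_{N,0}(d_0p/n)^{t/2}.$$
Theorem 1 of [11] gives rank consistency after $t$ rounds if
$$\sigma_{d_0}(B_0)>C\big[\{(p+q)/N\}^{1/2}+a_{N,t-1}(p/n)^{1/2}\big].\tag{1}$$
Under (1), Theorem 2 of [11] gives squared Frobenius error $O_p(a_{N,t}^2)$. If the signal is bounded away from zero, it also gives trace correlation $1-O_p(a_{N,t}^2/d_0)$, where $\operatorname{corr}^2(B,B_0)=\operatorname{tr}\{\mathrm P(B)\mathrm P(B_0)\}/d_0$.

Condition (1) asks the signal to dominate the spectral norm of the noise. For $q\le p$, however, the noise contribution of order $p$ to $NZ_N^\top Z_N$ is a bias. It can be estimated and removed.

### 2.2. Two distributed algorithms

The rank of $Z_0$ is unchanged when $x$ and $y$ are exchanged, so we describe the rank estimates for $q\le p$. Define the noise level
$$\kappa=\max\big\{\bar E[(x^\top M_1x)(y^\top M_2y)]:\ \|M_1\|_F=\|M_2\|_F=1\big\},\tag{2}$$
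where $M_1,M_2$ are symmetric. Equivalently, $\kappa$ is the Frobenius-to-Frobenius norm of either of the adjoint maps
$$\Psi(M)=\bar E\{(y^\top My)xx^\top\},\qquad \Psi^*(M)=\bar E\{(x^\top Mx)yy^\top\}.$$

To estimate $\kappa$, put $k_0=\lceil(\log q)^{1/2}\rceil$ and $n_0=\lceil q^{1/4}\rceil$. Draw $2k_0$ records uniformly with replacement, number them in the order drawn, and compute
$$\omega=\|y_1\|^2(x_1^\top x_2)^2(y_2^\top y_3)^2(x_3^\top x_4)^2\cdots(x_{2k_0-1}^\top x_{2k_0})^2\|y_{2k_0}\|^2.$$
Let $\bar\omega$ be the average of $n_0$ repetitions, and set $\widehat\kappa=(\bar\omega/q)^{1/(2k_0)}$. This moves $o(pq)$ numbers in total. Finally, let
$$S_x=N^{-1}\sum_i\|y_i\|^2x_ix_i^\top,\qquad S_y=N^{-1}\sum_i\|x_i\|^2y_iy_i^\top.$$

**Algorithm 1 (order determination).** The inputs are constants $\epsilon\in(0,1)$ and $K\ge1$.

1. Each machine sends its contributions to $Z_N$ and $S_y$, and its sampled records. If $p\le Kq$, it also sends its contribution to $S_x$. The center sets $\widehat\tau=(1+\epsilon)\widehat\kappa$.
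2. If $p\le Kq$, let $R=(I+S_x/\widehat\tau)^{-1}$. Otherwise let $R=I-S_x/\widehat\tau$. In the latter case the center broadcasts $Z_N$ and collects the contributions to $Z_N^\top S_xZ_N$.
3. Output $\widehat d$, the number of eigenvalues of $NZ_N^\top RZ_N-S_y$ that exceed $\widehat\tau$.

There are at most two rounds, and each machine transmits $O(Kpq)$ numbers. The second algorithm gives up the exact constant, but it covers all ranks and also estimates $B_0$.

**Algorithm 2 (rank and loading matrix).** The inputs are a threshold $\mu>0$ and a $p\times p$ matrix $\Theta$ held by the center.

1. Each machine splits its sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The center collects the pooled averages $Z'$ and $Z''$ of $xy^\top$ over the two parts.
2. Let $\widehat M=(Z'^\top Z''+Z''^\top Z')/2$. Let $\widetilde d$ be the number of its eigenvalues above $\mu$, with orthonormal eigenvectors $\widehat V$. Put $\widehat Z=(Z'+Z'')\widehat V\widehat V^\top/2$. If $q>p$, apply this step to the transposed matrices and transpose the result.
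3. Starting from $\widehat B^{(0)}=0$, iterate $\widehat B^{(t)}=\widehat B^{(t-1)}+\Theta(\widehat Z-\widehat\Sigma\widehat B^{(t-1)})$.

Computing $\widehat B^{(t)}$ takes $t$ rounds. The rows of every iterate lie in the row space of $\widehat Z$, so each round after the first costs only $O(p\widetilde d)$ numbers per machine.

### 2.3. Theoretical properties

We use the following conditions.

**(C1)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.

**(C2)** With $z_i=(x_i^\top,y_i^\top)^\top$, we have $E\exp\{c_1(a^\top z_i)^2\}\le C_1$ for all $i$ and all unit vectors $a$.

**(C3)** $p\wedge q\to\infty$, $d_0=o(p\wedge q)$, and $(p+q)\log^4N=o(N)$.

**(C4)** $\kappa\ge c_2(pq)^{1/2}$.

Conditions (C1) and (C2) are those of [11], without the common covariance. The last part of (C3) follows from the sample size assumptions made there. Condition (C4) excludes degenerate noise, and holds if $\bar E(\|x\|^2\|y\|^2)\ge c_2pq$. Theorem 3 needs neither (C3) nor (C4).

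**Theorem 1.** *Assume (C1)–(C4). Fix $\epsilon\in(0,1)$ and let $K$ be a sufficiently large constant. Then $\Pr(\widehat d\le d_0)\to1$. If*
$$N\sigma_0^2\ge(1+2\epsilon)\kappa,\tag{3}$$
*then $\Pr(\widehat d=d_0)\to1$. Here $n\ge1$ and $p/q$ are arbitrary.*

The proof rests on four lemmas. From Lemma 2 to the end of that proof, we assume (C1)–(C4) and $q\le p$.

**Lemma 1.** *Let $r,s\ge1$.*

*(i) Under (C2), every nonrandom $M$ satisfies $\|z_i^\top Mz_i\|_{L^r}\le Cr\|M\|_*$ and $\Pr(|z_i^\top Mz_i|>Cs\|M\|_*)\le e^{-s}$.*

*(ii) Let $(u_i,v_i)\in\mathbb R^a\times\mathbb R^b$, $i\le N'$, be independent and sub-Gaussian as in (C2). If $a+b+s\le3N'$, then with probability at least $1-2e^{-s}$,*
$$\Big\|\frac1{N'}\sum_i\{u_iv_i^\top-E(u_iv_i^\top)\}\Big\|\le C\{(a+b+s)/N'\}^{1/2}.$$

**Proof of Lemma 1.** A product of two unit linear forms has $L^r$ norm at most $Cr$. The singular value decomposition and Minkowski's inequality give the moment bound in (i). Markov's inequality with $r=s$ gives the tail bound. Part (ii) follows from Bernstein's inequality and a union bound over $1/4$-nets of the two spheres [23, Sections 2.8 and 4.4]. □

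Part (i) covers $\|Mz_i\|^2$, with $\|M\|_F^2$ in place of the nuclear norm. With the Cauchy–Schwarz inequality it also gives
$$\|\Psi(M)\|\le C\|M\|_*,\qquad\|\Psi^*(M)\|\le C\|M\|_*,\qquad\kappa\le C(pq)^{1/2}.\tag{4}$$

**Lemma 2.** *$\widehat\kappa/\kappa\to1$ in probability.*

**Proof of Lemma 2.** Some record is drawn twice with probability at most $(2k_0n_0)^2/N=o(1)$. By coupling, we may therefore treat the draws as independent observations from the mixture. Then
$$E\omega=\operatorname{tr}\{(\Psi^*\Psi)^{k_0}(I_q)\}\le q\kappa^{2k_0}.$$

Replacing $M_1,M_2$ by their matrix absolute values shows that (2) has a maximizer with $M_2\succeq0$. This $M_2$ is a unit eigenvector of $\Psi^*\Psi$ with eigenvalue $\kappa^2$. By (4), $\kappa=\|\Psi(M_2)\|_F\le Cp^{1/2}\operatorname{tr}M_2$. Hence (C4) gives
$$E\omega\ge\kappa^{2k_0}(\operatorname{tr}M_2)^2\ge cq\kappa^{2k_0}.$$

The factors of $\omega$ involving $x$ are mutually independent, and so are those involving $y$. The Cauchy–Schwarz inequality between the two groups yields $E\omega^2\le C^{k_0}q^2(pq)^{2k_0}$. Thus $\operatorname{var}(\bar\omega)/(E\omega)^2\le C^{k_0}/n_0\to0$. Taking roots of order $2k_0\to\infty$ proves the claim. □

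We now introduce the martingale. Put
$$\gamma=(p/q)^{1/2},\qquad h=(qN)^{-1/2},\qquad\ell=\log N,\qquad D=\operatorname{diag}(\gamma^{-1}I_p,I_q),$$
so that $\|D\|=1$ and $\|D\|_F^2=2q$. Let $\xi_i=(x_i^\top,0)^\top$ and $\eta_i=(0,y_i^\top)^\top$ in $\mathbb R^{p+q}$, and set
$$W_i=\xi_i\eta_i^\top+\eta_i\xi_i^\top,\qquad X_i=h(W_i-EW_i).$$
Define the linear maps $\Phi_i(M)=E(X_iMX_i)$ and $\Phi=\sum_i\Phi_i$. We have $\|EW_i\|\le C$, and Lemma 1 gives, for nonrandom $M,M'$,
$$\big\|\,\|MX_iM'\|_F\big\|_{L^r}\le Crh\|M\|_F\|M'\|_F.\tag{5}$$
In particular, $0\preceq\Phi_i(M)\preceq Ch^2\operatorname{tr}(M)I$ for $M\succeq0$.

Call a nonrandom pair $G_0\succ0$, $A\succeq0$ *admissible* if
$$\|G_0D^{-1}\|+\|A\|\le C,\qquad A-\Phi(G_0AG_0)\succeq I/2.$$
For such a pair and $k\le N$, define
$$G_k=G_{k-1}+G_{k-1}X_kG_{k-1},\qquad H_k=G_0^{-1}-\sum_{i\le k}X_i+\sum_{i\le k}\Phi_i(G_0).$$

**Lemma 3.** *For an admissible pair, all $G_k$ are positive definite with probability tending to one, and $\max_{k\le N}\|G_k^{-1}-H_k\|=o_p(1)$.*

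**Proof of Lemma 3.** Let $Q_0=G_0AG_0$ and
$$Q_i=Q_{i-1}+Q_{i-1}X_iG_{i-1}+G_{i-1}X_iQ_{i-1}.$$
Admissibility gives $\|G_0u\|+\|Q_0u\|\le C\|Du\|$ for all $u$, and $\|G_0\|_F^2+\|Q_0\|_F^2+\operatorname{tr}Q_0\le Cq$. The two recursions combine into $\mathcal G_i=\mathcal G_{i-1}+\mathcal G_{i-1}\mathcal X_i\mathcal G_{i-1}$, where
$$\mathcal G_i=\begin{pmatrix}Q_i&G_i\\G_i&0\end{pmatrix},\qquad\mathcal X_i=\begin{pmatrix}0&X_i\\X_i&0\end{pmatrix}.$$
The bound (5) also holds for $\mathcal X_i$.

Fix a constant $L$ with $Lq\ge\|G_0\|_F^2+4\operatorname{tr}Q_0+q$, and let $L'$ be a large constant. Define
$$T=\inf\{k:\|G_k\|_F^2>Lq\ \text{ or }\ \|Q_k\|_F^2>L'q\},\qquad\bar T=T\wedge N.$$
Constants $C'$ may depend on $L'$, and $E_{i-1}$ is expectation given the first $i-1$ observations. For $i\le T$ we have $\|\mathcal G_{i-1}\|_F^2\le C'q$.

*Step 1. Fixed bilinear forms hardly move.* For nonrandom $u$, the process $w_i=\mathcal G_{i\wedge T}u$ is a martingale. By (5),
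$$E_{i-1}\|w_i-w_{i-1}\|^r\le C'N^{-r/2}\|w_{i-1}\|^r,\qquad r\in\{2,4\}.$$
In the expansion of $\|w_i\|^4$, the term linear in the increment has conditional mean zero. Therefore $E\|w_i\|^4\le(1+C'/N)E\|w_{i-1}\|^4$, and so $E\|w_i\|^4\le C'\|\mathcal G_0u\|^4$. Orthogonality of martingale increments and (5) now give
$$E\{u^\top(\mathcal G_{k\wedge T}-\mathcal G_0)v\}^2\le C'Nh^2\|\mathcal G_0u\|^2\|\mathcal G_0v\|^2.$$
Let $\Delta_k$ stand for either $G_{k\wedge T}-G_0$ or $Q_{k\wedge T}-Q_0$. It follows that, for nonrandom $u,v\in\mathbb R^{p+q}$,
$$E(u^\top\Delta_kv)^2\le C'q^{-1}\|Du\|^2\|Dv\|^2.\tag{6}$$

Expand $W_i\Delta_{i-1}W_i$ into its four rank-one terms. The Cauchy–Schwarz inequality and (C2) give
$$\|\Phi_i(\Delta_{i-1})\|\le Ch^2\Big[\|\Delta_{i-1}\|+\sum_{u,v\in\{\xi_i,\eta_i\}}\{E_{i-1}(u^\top\Delta_{i-1}v)^2\}^{1/2}\Big].$$
The pair $(\xi_i,\eta_i)$ is independent of $\Delta_{i-1}$, and $E\|D\xi_i\|^4+E\|D\eta_i\|^4\le Cq^2$. Also, $\|\Delta_{i-1}\|\le C'q^{1/2}$ for $i\le T$. Hence (6) implies
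$$E\sum_{i\le\bar T}\|\Phi_i(\Delta_{i-1})\|\le C'Nh^2q^{1/2}=C'q^{-1/2}.\tag{7}$$

*Step 2. Invert one update.* Write $\mathcal X_i=hF_iJ_iF_i^\top$, where
$$F_i=I_2\otimes(\xi_i,\eta_i,I),\qquad J_i=J_0\otimes\operatorname{diag}(J_0,-EW_i),\qquad J_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $\Pi$ be the coordinate projection onto the two columns of $F_i$ that contain $\xi_i$. Then $\|J_i\|\le C$, $\Pi J_i\Pi=0$ and $\|F_iJ_i\Pi\|=\|\eta_i\|$.

Put $\Gamma_i=F_i^\top\mathcal G_{i-1}F_i$. Let $\mathcal E_i$ be the event that
$$\|F_i\|^2\le C'\ell p,\quad\|\eta_i\|^2\le C'\ell q,\quad\|\Pi\Gamma_i\Pi\|\le C'\ell(pq)^{1/2},\quad\|\Gamma_i-\Pi\Gamma_i\Pi\|\le C'\ell q.$$
On $\{i\le T\}$, this event has conditional probability at least $1-N^{-4}$. To see this, take $M\in\{G_{i-1},Q_{i-1}\}$, so that $\|M\|_F\le C'q^{1/2}$. Its $p\times p$ block has nuclear norm at most $C'(pq)^{1/2}$. Its other blocks have rank at most $q$, and hence nuclear norm at most $C'q$. Lemma 1(i) then bounds each of $\xi_i^\top M\xi_i$, $\xi_i^\top M\eta_i$, $\eta_i^\top M\eta_i$, $\|M\xi_i\|$, $\|M\eta_i\|$, $\|\xi_i\|$ and $\|\eta_i\|$ as required.

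Let $P_i=hJ_i\Gamma_i$. Since $\Pi J_i\Pi=0$, on $\mathcal E_i$ we have
$$\|P_i\|\le C'\ell(p/N)^{1/2}=o(1),\qquad\|P_i^2\|\le C'h^2\ell^2q(pq)^{1/2}.$$
The matrix $\mathcal G_{i-1}\mathcal X_i$ has the same nonzero eigenvalues as $P_i$. It is block triangular with diagonal blocks $G_{i-1}X_i$, so $G_{i-1}X_i$ has spectral radius below one. Thus $G_{i-1}\succ0$ implies $G_i\succ0$. With probability tending to one, therefore, $G_k\succ0$ for all $k\le\bar T$, and the corresponding $\mathcal G_k$ are invertible.

With $Y_i=\mathcal X_i\mathcal G_{i-1}\mathcal X_i$, the Woodbury identity gives
$$\begin{aligned}\mathcal G_i^{-1}-\mathcal G_{i-1}^{-1}&=-hF_i(I+P_i)^{-1}J_iF_i^\top\\&=-\mathcal X_i+Y_i-hF_iP_i^2(I+P_i)^{-1}J_iF_i^\top.\end{aligned}\tag{8}$$
For any matrices $M_i$, we have $\|\sum F_iM_iF_i^\top\|\le\max_i\|M_i\|\,\|\sum F_iF_i^\top\|$. The last norm is $O_p(N)$ by Lemma 1(ii). The partial sums of the final term in (8) are thus $O_p\{\ell^2(p/N)^{1/2}\}=o_p(1)$, uniformly up to $\bar T$.

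*Step 3. Sum the quadratic terms.* On $\mathcal E_i$, separating $\Pi\Gamma_i\Pi$ from the rest of $\Gamma_i$ gives $\|\Gamma_iJ_iF_i^\top\|\le C'\ell^{3/2}qp^{1/2}$. As $Y_i=h^2F_iJ_i(\Gamma_iJ_iF_i^\top)$ is symmetric,
$$\|Y_i\|\le C'\ell^2p/N,\qquad Y_i^2\preceq C'\ell^3pN^{-2}F_iF_i^\top.$$

We use the matrix Freedman inequality [21]. Suppose symmetric $k\times k$ martingale differences have norms at most $b$, and their predictable quadratic variation has norm at most $v$. Then some partial sum has norm at least $t$ with probability at most $2k\exp\{-t^2/(2v+2bt/3)\}$.

Apply this to $Y_i1(i\le T)1_{\mathcal E_i}$ minus its conditional mean. Since $\|E(F_iF_i^\top)\|\le C$, we may take $b=C'\ell^2p/N$ and $v=C'\ell^3p/N$. Both are $o(1/\ell)$ by (C3). By the Cauchy–Schwarz inequality, removing $1_{\mathcal E_i}$ changes each conditional mean by at most $C'q^{1/2}N^{-2}$. Hence
$$\max_{k\le\bar T}\Big\|\sum_{i\le k}(Y_i-E_{i-1}Y_i)\Big\|=o_p(1).$$

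Next observe that
$$E_{i-1}Y_i=\begin{pmatrix}0&\Phi_i(G_{i-1})\\\Phi_i(G_{i-1})&\Phi_i(Q_{i-1})\end{pmatrix},\qquad\mathcal G_k^{-1}=\begin{pmatrix}0&G_k^{-1}\\G_k^{-1}&-G_k^{-1}Q_kG_k^{-1}\end{pmatrix}.$$
Summing (8) and using (7), we obtain, in spectral norm and uniformly in $k\le\bar T$,
$$G_k^{-1}=H_k+o_p(1),\qquad G_k^{-1}Q_kG_k^{-1}=A-\sum_{i\le k}\Phi_i(Q_0)+o_p(1).\tag{9}$$

*Step 4. Remove the stopping.* By (9) and admissibility, $Q_{\bar T}\succeq G_{\bar T}^2/4$ with probability tending to one. Applying (6) to the coordinate vectors and using Minkowski's inequality gives
$$\|\operatorname{tr}Q_{\bar T}-\operatorname{tr}Q_0\|_{L^2}\le C'q^{-1/2}\|D\|_F^2=o(q).$$
Consequently $\|G_{\bar T}\|_F^2\le4\operatorname{tr}Q_{\bar T}\le Lq$ with probability tending to one.

By (5), $E\|Q_{i\wedge T}\|_F^2\le(1+CL/N)E\|Q_{(i-1)\wedge T}\|_F^2$, where $C$ does not depend on $L'$. Thus $E\|Q_{\bar T}\|_F^2\le Ce^{CL}q$, and Markov's inequality yields
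$$\limsup_{N\to\infty}\Pr(T\le N)\le Ce^{CL}/L'.$$
Since $L'$ is arbitrary, Step 2 and (9) prove the lemma. □

From now on, let
$$\tau=(1+\epsilon)\kappa,\qquad\lambda=\tau/(pq)^{1/2},\qquad G_0=\lambda^{-1/2}D.$$
By (4) and (C4), $\lambda\asymp1$. Write $Z_0=U\Lambda V^\top$ for the compact singular value decomposition, and put $\Upsilon=G_0^{-1/2}\operatorname{diag}(U,V)$.

**Lemma 4.** *For this $G_0$, we have $0\prec G_N\preceq CI$ with probability tending to one. Moreover, $\|G_N^{-1}-H_N\|=o_p(1)$ and, if $d_0\ge1$, $\|\Upsilon^\top G_N\Upsilon-I_{2d_0}\|=o_p(1)$.*

**Proof of Lemma 4.** We first construct $A$. For symmetric $M=\operatorname{diag}(M_1,M_2)$, define
$$\mathcal T(M)=h^2\sum_iE(W_iG_0MG_0W_i)=\lambda^{-1}\operatorname{diag}\{\Psi(M_2)/q,\ \Psi^*(M_1)/p\},$$
and let $|M|=\max(p^{-1/2}\|M_1\|_F,\ q^{-1/2}\|M_2\|_F)$. The definition of $\kappa$ gives $|\mathcal T(M)|\le|M|/(1+\epsilon)$, and (4) gives $\|\mathcal T(M)\|\le C|M|$. Hence $A=\sum_{k\ge0}\mathcal T^k(I)$ satisfies $I\preceq A\preceq CI$.

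Put $Q_0=G_0AG_0$. Centering reduces the second moment, so $\Phi(Q_0)\preceq\mathcal T(A)=A-I$. Thus $(G_0,A)$ is admissible, and Lemma 3 applies.

To bound $G_k$, we compare it with a second martingale $G_k'$, started at $G_0'=G_0+\delta Q_0$. For $\delta\le1$ we have $G_0'AG_0'\preceq Q_0+C\delta G_0^2$, and $\Phi(G_0^2)\preceq CI$. Therefore $(G_0',A)$ is admissible for a small constant $\delta>0$.

The inequality $1-(1+t)^{-1}\ge t-t^2$ for $t\ge0$, applied to $\delta G_0^{1/2}AG_0^{1/2}$, gives $G_0^{-1}-G_0'^{-1}\succeq\delta A-\delta^2AG_0A$. After decreasing $\delta$ if necessary,
$$H_k-H_k'\succeq\delta\{A-\Phi(Q_0)\}-C\delta^2I\succeq(\delta/2)I.$$
Apply Lemma 3 to both pairs. Since $G_k'\succ0$, with probability tending to one
$$0\prec G_k\preceq(3/\delta)I\quad\text{for all }k\le N.\tag{10}$$

Finally, let $M_k=\Upsilon^\top G_k\Upsilon-I$, so that $M_0=0$. Let $T'$ be the first $k$ at which $\|M_k\|>1$ or the bounds in (10) fail. For $i\le T'$, we have $\|G_{i-1}\Upsilon\|^2\le6/\delta$.

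For a unit vector $a$, (5) shows that the increments of the martingale $a^\top M_{k\wedge T'}a$ have conditional $L^r$ norms at most $Crh$. Their conditional moment generating functions are therefore at most $\exp(C\theta^2h^2)$ for $|\theta|\le c/h$. Take $\theta=(qd_0)^{1/2}$. A $1/4$-net gives
$$E\exp(\theta\|M_{N\wedge T'}\|/2)\le2\cdot9^{2d_0}e^{Cd_0}.$$
Thus $E\|M_{N\wedge T'}\|\le C(d_0/q)^{1/2}\to0$. Together with (10), this yields $\Pr(T'\le N)\to0$ and $\|M_N\|=o_p(1)$. □

**Proof of Theorem 1.** Truncate the weights $\|y_i\|^2/q$ and $\|x_i\|^2/p$ at $C\ell$. By Lemma 1(i), this changes no weight with probability tending to one. It changes the expectations of $S_x/q$ and $S_y/p$ by $O(N^{-2})$. Lemma 1(ii), in dimensions $p$ and $q$ respectively, then gives
$$\frac{\|S_x-\Psi(I)\|}{q}+\frac{\|S_y-\Psi^*(I)\|}{(pq)^{1/2}}=O_p\{\ell(p/N)^{1/2}\}=o_p(1).$$
Centering contributes only $O(1/q)$ to $\Phi(G_0)$, so
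$$\Phi(G_0)=\lambda^{-1/2}\operatorname{diag}\{S_x/q,\ S_y/(pq)^{1/2}\}+o_p(1).\tag{11}$$

Also, $\|S_x/\widehat\tau\|\le C/\gamma$ with probability tending to one. For large $K$, both choices of $R$ are then positive definite and satisfy
$$\gamma\|R^{-1}-I-S_x/\widehat\tau\|\le CK^{-1/2}.\tag{12}$$

Define
$$\widehat H=\begin{pmatrix}\lambda^{1/2}\gamma R^{-1}&-(N/q)^{1/2}Z_N\\-(N/q)^{1/2}Z_N^\top&(\lambda pq)^{-1/2}(\widehat\tau I+S_y)\end{pmatrix},\qquad\mathcal Z=(N/q)^{1/2}\begin{pmatrix}0&Z_0\\Z_0^\top&0\end{pmatrix}.$$
The Schur complement of the first block of $\widehat H$ is $(\lambda pq)^{-1/2}(\widehat\tau I+S_y-NZ_N^\top RZ_N)$. Hence $\widehat d$ is the number of negative eigenvalues of $\widehat H$.

By (11), (12), Lemma 2 and the identity $\gamma/\tau=1/(\lambda q)$,
$$\|\widehat H+\mathcal Z-H_N\|\le CK^{-1/2}+o_p(1).$$
Choose $\epsilon'\in(0,1)$ with $(1+\epsilon')^2<(1+2\epsilon)/(1+\epsilon)$. For $K$ large, Lemma 4 shows that, with probability tending to one,
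$$0\prec\widehat H+\mathcal Z\preceq(1+\epsilon')G_N^{-1}.\tag{13}$$
The matrix $\mathcal Z$ has exactly $d_0$ positive eigenvalues, so the first inequality gives $\widehat d\le d_0$.

Now assume (3) and $d_0\ge1$. For $a\in\mathbb R^{d_0}$, let
$$w(a)=G_N\Upsilon(\Upsilon^\top G_N\Upsilon)^{-1}\binom aa.$$
Then $\Upsilon^\top w(a)=(a^\top,a^\top)^\top$. These vectors therefore form a $d_0$-dimensional space, and
$$w(a)^\top\mathcal Zw(a)=2(N/\tau)^{1/2}a^\top\Lambda a\ge2\Big(\frac{1+2\epsilon}{1+\epsilon}\Big)^{1/2}\|a\|^2.$$
Lemma 4 gives $w(a)^\top G_N^{-1}w(a)=\{2+o_p(1)\}\|a\|^2$, uniformly in $a$. By (13) and the choice of $\epsilon'$, the matrix $\widehat H$ is negative definite on this space. Thus $\widehat d\ge d_0$. □

Theorem 1 places no bound on the ratio of the strongest to the weakest signal. If no individual record may leave its site, $\widehat\kappa$ can be replaced by a known upper bound for $\kappa$ of order $(pq)^{1/2}$. The same proof then applies, with that bound in (3).

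We next show that the constant in (3) is exact. Fix $\Sigma,\Omega_1,\dots,\Omega_m$ with eigenvalues in $[c_0^{-1},c_0]$, and put
$$\bar\Omega=m^{-1}\sum_j\Omega_j,\qquad\kappa_G=\|\Sigma\|_F\|\bar\Omega\|_F.$$
Consider all centered Gaussian models with $\operatorname{cov}(x_{i,j})=\Sigma$, $\operatorname{cov}(y_{i,j})=\Omega_j$, $d_0\in\{d-1,d\}$ and $N\sigma_0^2\ge\rho$. Let $\mathcal R(d,\rho)$ be the minimax probability of misestimating $d_0$ over this class. The estimates may use all the data and the matrices $\Sigma,\Omega_j$.

**Theorem 2.** *Every model in this class has $\kappa=\kappa_G+O(1)$.*

*(i) If $d\ge1$ and (C3) holds with $d$ in place of $d_0$, then for each $\epsilon\in(0,1)$,*
$$\liminf_{N\to\infty}\mathcal R\{d,(1-\epsilon)\kappa_G\}\ge\epsilon^{1/2}/4.$$

*(ii) If $1\le d\le\{(p\wedge q)+1\}/2$, $s\ge1$ and $p+q+s\le N$, then for a small constant $c$,*
$$\mathcal R\big[d,\ c\{(p+s)(q+s)\}^{1/2}\big]\ge e^{-s}/4.$$

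**Proof of Theorem 2.** Let $Z_{0j}$ be the cross-covariance on machine $j$. By Isserlis' formula, the expectation in (2) equals
$$\operatorname{tr}(M_1\Sigma)\operatorname{tr}(M_2\bar\Omega)+2m^{-1}\sum_j\operatorname{tr}(M_1Z_{0j}M_2Z_{0j}^\top).$$
The second term is $O(1)$, which proves the first assertion.

Choose coordinates in which $\Sigma$ and $\bar\Omega$ are diagonal. Let $Z_*$ have its first $d-1$ diagonal entries equal to $(\rho/N)^{1/2}$, and all other entries zero. Let $u\in\mathbb R^p$ and $v\in\mathbb R^q$ vanish in their first $d-1$ coordinates and have independent uniform signs elsewhere. Put
$$\alpha^2=\sum_{k\ge d}\Sigma_{kk}^2\asymp p,\qquad\beta^2=\sum_{k\ge d}\bar\Omega_{kk}^2\asymp q,\qquad\theta^2=\frac{\rho}{N\alpha^2\beta^2},\qquad\nu=\frac{\rho}{\alpha\beta}.$$

Under the null, take $Z_{0j}=Z_*$. Under the alternative, take $Z_{0j}=Z_*+\theta\Sigma uv^\top\Omega_j$. The averages have ranks $d-1$ and $d$, and all their nonzero singular values equal $(\rho/N)^{1/2}$. The joint covariances are positive definite because $\rho/N$ is small.

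Note that $u^\top Z_*=0$ and $Z_*v=0$. Let $\Xi_j$ be the null joint covariance on machine $j$. After whitening by $\Xi_j$, the alternative covariance is $I+M$, where
$$M=\theta(fg^\top+gf^\top),\qquad f=\Xi_j^{1/2}\binom u0,\qquad g=\Xi_j^{1/2}\binom0v.$$
Let primes denote an independent copy of $(u,v)$. Both $f$ and $f'$ are orthogonal to both $g$ and $g'$. Gaussian integration, as in [8], shows that the product of the two one-observation likelihood ratios has null expectation
$$\det(I-MM')^{-1/2}=(1-t_j)^{-1},\qquad t_j=\theta^2(u^\top\Sigma u')(v^\top\Omega_jv').$$
Here $|t_j|\le C\rho/N\le1/2$.

The variables $\zeta=u^\top\Sigma u'/\alpha$ and $\zeta'=v^\top\bar\Omega v'/\beta$ are independent. Their moment generating functions are at most $e^{t^2/2}$, and $\zeta^2\le p$, $\zeta'^2\le q$. Let $\chi$ be the null second moment of the mixture likelihood ratio. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
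$$\chi=E\prod_j(1-t_j)^{-n}\le E\exp(\nu\zeta\zeta'+C\nu^2\zeta^2q/N).$$

This yields three bounds:
$$\chi\le\{1-\nu^2(1+Cq/N)\}^{-1/2},\qquad\chi\le e^{C\rho^2/(p\vee q)},\qquad\chi\le e^{C\rho}.\tag{14}$$
The first holds when the expression in braces is positive. It follows by integrating out $\zeta'$ and using $Ee^{b\zeta^2/2}\le(1-b)^{-1/2}$. For the other two, bound the quadratic term by $C\rho^2/N$. Then use $Ee^{\nu\zeta\zeta'}\le e^{\nu^2(p\wedge q)/2}$ and $|\nu\zeta\zeta'|\le C\rho$, respectively.

The two errors of any test sum to at least $e^{-\mathrm{KL}}/2$ [22, Lemma 2.6], and Jensen's inequality gives $\mathrm{KL}\le\log\chi$. Thus $\mathcal R\ge1/(4\chi)$.

In (i), $\nu\to1-\epsilon$ and $q/N\to0$, so the first bound in (14) suffices. In (ii), $\rho^2\le4c^2\max\{pq,(p\vee q)s,s^2\}$. Whichever term is largest, the corresponding bound in (14) gives $\chi\le e^s$ for small $c$. □

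Theorems 1 and 2 locate the threshold at $N\sigma_0^2=\|\Sigma\|_F\|\bar\Omega\|_F$ for each of these Gaussian configurations. To first order, neither distributed storage nor ignorance of the covariances costs anything. We turn to finite samples and to the loading matrix.

**Theorem 3.** *Assume (C1), (C2), $n\ge2$, $s\ge1$, and $p+q+s\le cN$ for a small constant $c$. Let $\mu=C_0\{(p+s)(q+s)\}^{1/2}/N$ with $C_0$ sufficiently large, and let $\varrho=\|I-\Theta\widehat\Sigma\|$. With probability at least $1-Ce^{-s}$, the following hold for all $t\ge1$.*

*(i) $\widetilde d\le d_0$, with equality if $\sigma_0^2\ge9\mu$.*

*(ii) If $\varrho<1$, then $\widehat B^{(t)}$ has rank $\widetilde d$ and*
$$\|\widehat B^{(t)}-B_0\|_F^2\le Cd_0\{(p+q+s)/N+\varrho^{2t}\}.$$

*(iii) If $\varrho<1$, $d_0\ge1$ and $\sigma_0^2\ge9\mu$, then*
$$1-\operatorname{corr}^2(\widehat B^{(t)},B_0)\le C\Big\{\frac{p+s}{N\sigma_0^2}+\frac{(p+s)(q+s)}{N^2\sigma_0^4}+\varrho^{2t}\Big\}.$$

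**Proof of Theorem 3.** Suppose first that $q\le p$. Let $\Delta'=Z'-Z_0$, $\Delta''=Z''-Z_0$ and $\bar\Delta=(\Delta'+\Delta'')/2$. The two errors are independent and centered, and each uses at least $N/3$ observations. By Lemma 1(ii), with the stated probability,
$$\|\Delta'\|+\|\Delta''\|\le C\{(p+s)/N\}^{1/2},\qquad\|U^\top\bar\Delta\|+\|\mathrm P(\Delta')\Delta''\|\le C\{(q+s)/N\}^{1/2}.$$
For the last term we condition on $\Delta'$, whose rank is at most $q$.

Put $\check Z=Z_0+UU^\top\bar\Delta$, which has rank at most $d_0$. Direct expansion gives
$$\widehat M-\check Z^\top\check Z=(\Delta'^\top\Delta''+\Delta''^\top\Delta')/2-\bar\Delta^\top UU^\top\bar\Delta.$$
For large $C_0$, therefore, $\|\widehat M-\check Z^\top\check Z\|\le\mu$ and $\|\check Z-Z_0\|^2\le\mu$. Weyl's inequality gives $\widetilde d\le d_0$. If $\sigma_0^2\ge9\mu$, the $d_0$th eigenvalue of $\widehat M$ is at least $(2\sigma_0/3)^2-\mu\ge\sigma_0^2/3>\mu$. This proves (i).

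Whatever the signal, $\|\check Z(I-\widehat V\widehat V^\top)\|^2\le2\mu$. Hence
$$\|\widehat Z-Z_0\|\le\|\bar\Delta\|+3\mu^{1/2}\le C\{(p+q+s)/N\}^{1/2}.\tag{15}$$
Also, $(Z'+Z'')^\top(Z'+Z'')/4\succeq\widehat M$, so $\widehat Z$ has rank $\widetilde d$.

Measure the distance between subspaces by the spectral norm of the difference of their projections. For any $M$ of rank $d_0$,
$$\{I-\mathrm P(M)\}U=\{I-\mathrm P(M)\}(Z_0-M)V\Lambda^{-1}.$$
Its column space is thus within $\|M-Z_0\|/\sigma_0$ of that of $Z_0$. The same holds for row spaces.

Let $\sigma_0^2\ge9\mu$. Then (15) controls the column space of $\widehat Z$. The eigenvector equation for $\widehat V$ puts the row space of $\widehat Z$ within $3\mu/\sigma_0^2$ of that of $\check Z$. The latter is within $C\{(q+s)/N\}^{1/2}/\sigma_0$ of the row space of $Z_0$.

Transposing these arguments when $q>p$, we obtain (i) and (15) in both cases. Under the signal condition we also obtain
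$$\|\mathrm P(\widehat Z)-\mathrm P(Z_0)\|\le C\{(p+s)/N\}^{1/2}/\sigma_0+3\mu/\sigma_0^2.\tag{16}$$

By Lemma 1(ii), we may further assume $\|\widehat\Sigma-\Sigma\|\le C\{(p+s)/N\}^{1/2}$. Solving the recursion gives
$$\widehat B^{(t)}=\{I-(I-\Theta\widehat\Sigma)^t\}\widehat\Sigma^{-1}\widehat Z=(I+\Delta)\Sigma^{-1}\widehat Z.$$
For $\varrho<1$, the matrix $I+\Delta$ is invertible and $\|\Delta\|\le C[\varrho^t+\{(p+s)/N\}^{1/2}]$. Now (ii) follows from (15), since $\|Z_0\|\le C$ and the error has rank at most $2d_0$.

For a unit vector $b\in\operatorname{span}(B_0)$, the vector $(I+\Delta)\Sigma^{-1}\mathrm P(\widehat Z)\Sigma b$ lies in $\operatorname{span}(\widehat B^{(t)})$. Its distance from $b$ is at most $C\{\|\Delta\|+\|\mathrm P(\widehat Z)-\mathrm P(Z_0)\|\}$. Average the squared distances over an orthonormal basis of $\operatorname{span}(B_0)$. Then (16) and $\sigma_0\le C$ give (iii). □

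By Theorem 2(ii), the signal condition in (i) has the optimal order, including its dependence on the error probability, for ranks up to $(p\wedge q)/2$.

To compare with [11], adopt its assumptions and take $\Theta=\widehat\Sigma_1^{-1}$, so that $\varrho^2=O_p(p/n)$. Let $p\to\infty$ and $s\to\infty$ with $s\le p$. For fixed $t$, and without (1),
$$\|\widehat B^{(t+1)}-B_0\|_F^2=O_p\{d_0(p+q)/N+d_0(p/n)^{t+1}\}.$$
One extra round replaces the assumed initial estimate. The second term is smaller than its counterpart in $a_{N,t}^2$ by a factor of at least $d_0^t$. When $\sigma_0\ge c$, the trace correlation error is $O_p\{p/N+(p/n)^{t+1}\}$, which is free of $q$.

If the local covariances differ or $n<p$, one may take $\Theta=c_0^{-1}I$. Then $\varrho\le1-c_0^{-2}+o_p(1)$ whenever $p=o(N)$, and $O(\log N)$ rounds suffice.

## 3. Order determination

Let $y_{i,j}$ be a vector of fixed transformations of a possibly multivariate response $Y_{i,j}$. Let $U_0$ be a basis of the central subspace $\mathcal S_{Y|x}$, defined as the sum of the local central subspaces. In this section the covariates have mean zero and a common covariance.

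**(C5)** On each machine, $E(x\mid U_0^\top x)$ is linear in $U_0^\top x$.

Under (C5), conditional independence gives, on each machine,
$$E(xy^\top)=\Sigma U_0(U_0^\top\Sigma U_0)^{-1}U_0^\top E(xy^\top).$$
Hence $\operatorname{span}(B_0)\subseteq\mathcal S_{Y|x}$, which is Proposition 1 of [11]. Equality is a separate coverage assumption, because the transformations may miss directions and local matrices may cancel.

**Proposition 1.** *Assume (C1), (C2), (C5) and coverage.*

*(i) Under (C3), (C4) and (3), Algorithm 1 consistently estimates $\dim\mathcal S_{Y|x}$. For multivariate responses, the factor $1+2\epsilon$ cannot be replaced by a constant below one, for any estimate.*

*(ii) Suppose that $n\ge2$, $q$ is fixed, $p=o(N)$ and $N\sigma_0^2/p^{1/2}\to\infty$. If $s\to\infty$ sufficiently slowly, Algorithm 2 consistently estimates $\dim\mathcal S_{Y|x}$ in one round.*

**Proof of Proposition 1.** Coverage gives $d_0=\dim\mathcal S_{Y|x}$, so consistency follows from Theorems 1 and 3(i).

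For the lower bound, take $Y=y$ in the Gaussian models used to prove Theorem 2. These satisfy (C5), and their local central subspaces are $\operatorname{span}(\Sigma^{-1}Z_{0j})$. Each is contained in $\operatorname{span}(B_0)$, so coverage holds and Theorem 2(i) applies. □

Part (ii) includes sliced inverse regression [19] with fixed slices. In that case (1) requires $\sigma_0\gtrsim p^{1/2}N^{-1/2}$, whereas $\sigma_0\gg p^{1/4}N^{-1/2}$ is enough.

## 4. Concluding remarks

The rank of a heterogeneous loading matrix can be determined at the pooled minimax threshold, with at most two rounds of $O(pq)$ numbers per machine. The optimality is minimax for the signal measure $\sigma_{d_0}(\Sigma B_0)$. It does not exclude gains for a particular non-Gaussian law or for favorable signal directions.

The exact constant is asymptotic, and $\widehat\kappa$ may converge slowly. We have not studied the numerical performance of the algorithms. When $d_0$ is proportional to $p\wedge q$ and at most half of it, Theorems 2 and 3 determine the order of the threshold, but we do not identify its constant.
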